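\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[On forward-reflected-backward splitting in Banach spaces]
{On the linear convergence of forward-reflected-backward splitting
in Banach spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Huang, Peng and Tang: in a
2-uniformly convex and uniformly smooth Banach space,
forward-reflected-backward splitting for an $\alpha$-monotone operator and a
Lipschitz $\beta$-monotone operator converges $R$-linearly when
$\alpha+\beta>0$. Instead of constructing a contracting Lyapunov function, we
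sum by parts once and find that every tail of the series of errors is bounded
by a multiple of the two preceding terms. The argument allows larger step
sizes and does not use uniform smoothness. We also prove the same authors'
criterion for isomorphism with a Hilbert space without Kwapie\'n's theorem.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real smooth Banach space with normalized duality mapping
$J:X\to X^*$. Variational inequalities and saddle point problems are standard
instances of the inclusion
\begin{equation}\label{problem}
0\in Ax+Bx,
\end{equation}
in which $A:X\rightrightarrows X^*$ is maximally monotone and $B:X\to X^*$ is
$L$-Lipschitz. Starting from $x_{-1},x_0\in X$, the forward-reflected-backward
algorithm for \eqref{problem} computes, for $n\ge0$,
\begin{equation}\label{frb}
x_{n+1}=(J+\lambda_nA)^{-1}
\bigl(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\bigr).
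\end{equation}
Malitsky and Tam \cite{MT} introduced it in Hilbert spaces, where they proved
weak convergence for monotone $B$ and $R$-linear convergence when $A$ is, in
addition, strongly monotone. Bello et al.\ \cite{BOIO} carried the weak
convergence result over to Banach spaces. In finite dimensions, linear rates
for related methods with Bregman distances are due to Kotsalis, Lan and Li
\cite{KLL} and to Jiang and Mokhtari \cite{JM}.

Recently, Huang, Peng and Tang \cite{HPT} studied operators whose monotonicity
is measured against $J$ (see Definition \ref{def}). Their main result
\cite[Theorem 4.1]{HPT} concerns a 2-uniformly convex and uniformly smooth
space, an $\alpha$-monotone $A$ and a $\beta$-monotone $B$. It states that
\eqref{frb} converges $R$-linearly whenever \eqref{problem} has a solution and
\begin{equation}\label{oldsteps}
\epsilon\le\lambda_n\le\frac{1-2\epsilon}{2\mu L},
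\qquad 0<\epsilon<\alpha+\beta.
\end{equation}
Here, as in their proof, $\mu$ is the constant in \eqref{mu} below.

That proof adapts the one of \cite[Theorem 2.9]{MT}, which is the simplest
earlier argument known to us. Both derive a descent inequality for an energy
containing a term of indefinite sign, keeping in reserve a multiple of the
distance between consecutive iterates. They then split the energy into two
sequences, bound the second from below and from above, and spend the reserve so
that the sum contracts. We show that none of this is needed. The contributions
of this paper are the following.

(i) We prove the theorem by a single summation (Theorem \ref{main}). We append
the solution to a finite string of iterates and sum by parts along the
resulting path. One estimate serves for every edge of the path, the last one
included, and it telescopes. It follows that the tails of the series of errors
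decay geometrically.

(ii) As no reserve is kept, \eqref{oldsteps} is relaxed to
$0<\epsilon\le\lambda_n\le1/(2\mu L)$. The same computation covers all
constant steps $\lambda>0$ with $\lambda(4\mu L-\alpha-\beta)<2$, and the
constant $2$ is best possible (Proposition \ref{large} and Example
\ref{sharp}).

(iii) Independently, we give a direct proof of the geometric results
\cite[Theorems 3.5 and 3.6]{HPT}, which were deduced there from Kwapie\'n's
theorem on spaces of type 2 and cotype 2 (Theorem \ref{hilbert}).

Several ingredients are borrowed. In Hilbert spaces, the form of \eqref{frb}
from which we start appears in Morin, Banert and Giselsson
\cite[proof of Lemma 3.1]{MBG}. Telescoping of the reflected terms is used for
weak convergence in \cite[Theorem 2.5]{MT}. It also gives the linear rate in
\cite[Section 2]{KLL}, by means of geometric weights and a reflection
coefficient that is altered to match them. The principle that summability
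yields exponential decay goes back at least to Datko \cite{Datko}, and tail
summability is a standard route to $R$-linear convergence for adaptive finite
elements; see, e.g., \cite{FHMP}.

Section 2 collects the standard facts that we use. Section 3 recalls
$\alpha$-monotonicity and proves (iii). Section 4 proves (i) and (ii), and
needs nothing from Section 3 except the definition.

\section{Preliminaries}

From now on $X$ is a real Banach space that is smooth and 2-uniformly convex.
Smoothness means that for each $x\in X$ there is exactly one $Jx\in X^*$ with
$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The second condition means that the
modulus of convexity satisfies $\delta_X(t)\ge Ct^2$ for some $C>0$. The
Bregman distance of $\|\cdot\|^2$ is
\begin{equation}\label{phi}
\phi(y,x)=\|y\|^2-\|x\|^2-2\langle y-x,Jx\rangle.
\end{equation}
By the standard characterization of 2-uniform convexity \cite{Xu}, there is
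$\mu\ge1$ such that
\begin{equation}\label{mu}
\phi(y,x)\ge\frac1\mu\|y-x\|^2\qquad(x,y\in X).
\end{equation}
We fix any such $\mu$; in a Hilbert space one may take $\mu=1$. Since
\eqref{phi} gives $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, we have
\begin{equation}\label{sym}
\begin{aligned}
\phi(y,x)&\le2\langle x-y,Jx-Jy\rangle,\\
\|x-y\|^2&\le\mu\langle x-y,Jx-Jy\rangle.
\end{aligned}
\end{equation}

The space $X$ is reflexive, strictly convex and smooth. In such a space,
$(J+\lambda A)^{-1}$ is single-valued and defined on all of $X^*$ for every
maximally monotone $A$ and every $\lambda>0$ \cite{Rock}. We use this only to
know that \eqref{frb} defines a sequence. In \cite{HPT} the same mapping is
written $J^A_\lambda\circ J^{-1}$.

\section{$\alpha$-monotone operators and the geometry of the space}

In this section we recall the notion of monotonicity used in \cite{HPT} and
reprove the theorem that separates it from the classical one.

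\begin{definition}[{\cite[Definition 3.2]{HPT}}]\label{def}
Let $\alpha\in\mathbb R$. An operator $A:X\rightrightarrows X^*$ is
\emph{$\alpha$-monotone} if
\[
\langle x-y,u-v\rangle\ge\alpha\langle x-y,Jx-Jy\rangle
\qquad\text{whenever }u\in Ax,\ v\in Ay.
\]
\end{definition}

A finite-dimensional version for general Bregman distances is
\cite[Definition 2.3]{JM}. The constants clearly add when operators are added.
The classical definition has $\|x-y\|^2$ in place of
$\langle x-y,Jx-Jy\rangle$, and \eqref{sym} compares these quantities in one
direction. The reverse comparison is very restrictive.

\begin{theorem}[{\cite[Theorems 3.5 and 3.6]{HPT}}]\label{hilbert}
Suppose that there is $K>0$ with
\[
\min\{\phi(x,y),\phi(y,x)\}\le K\|x-y\|^2\qquad(x,y\in X),
\]
as is the case if $\langle x-y,Jx-Jy\rangle\le K\|x-y\|^2$ for all $x,y$. Then
$X$ is isomorphic to a Hilbert space.
\end{theorem}

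We use the fact that every abelian group has an invariant mean, that is, a
positive, translation invariant linear functional $m$ on its bounded real
functions with $m(1)=1$. This fact, and the classical device of averaging
differences with $m$ to produce linear structure, can be found in \cite{BL}.

\begin{proof}
Put $D_h(x)=\|x+h\|^2+\|x-h\|^2-2\|x\|^2$. By \eqref{phi},
\[
D_h(x)=\phi(x+h,x)+\phi(x-h,x)=\phi(x\pm h,x\mp h)-2\phi(x,x\mp h),
\]
so $\frac2\mu\|h\|^2\le D_h(x)\le4K\|h\|^2$. Let $m$ be an invariant mean on
$(X,+)$. Then $Q(h)=m(D_h)$ satisfies the same bounds. Applying $m$ to the
identity
\[
D_{h+k}(x)+D_{h-k}(x)=D_h(x+k)+D_h(x-k)+2D_k(x)
\]
gives the parallelogram law $Q(h+k)+Q(h-k)=2Q(h)+2Q(k)$.

We conclude as Jordan and von Neumann do \cite{JvN}. The symmetric function
$b(h,k)=\frac14(Q(h+k)-Q(h-k))$ satisfies $b(h,h)=Q(h)$, $b(0,k)=0$ and
$b(h+h',k)+b(h-h',k)=2b(h,k)$. Thus $b(\cdot,k)$ is additive, and it is linear
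because it is bounded on bounded sets. Hence $b$ is an inner product, and its
norm $\sqrt Q$ is equivalent to $\|\cdot\|$.
\end{proof}

\section{$R$-linear convergence by summation by parts}

Uniformly smooth spaces are smooth, and \eqref{oldsteps} implies the step size
condition below. The next theorem therefore contains
\cite[Theorem 4.1 and Corollary 4.2]{HPT}.

\begin{theorem}\label{main}
Let $X$ be a real smooth and 2-uniformly convex Banach space, with $\mu$ as in
\eqref{mu}. Let $A:X\rightrightarrows X^*$ be maximally monotone and
$\alpha$-monotone, let $B:X\to X^*$ be $\beta$-monotone and $L$-Lipschitz, and
suppose that $\sigma=\alpha+\beta>0$ and $0\in(A+B)x^*$. If
\[
0<\epsilon\le\lambda_n\le\frac1{2\mu L}\qquad(n\ge-1),
\]
then for all $x_{-1},x_0\in X$ there is $M\ge0$ such that the sequence
\eqref{frb} satisfies
\[
\|x_n-x^*\|^2\le M\Bigl(1+\frac{2\epsilon\sigma}5\Bigr)^{-n/2}\qquad(n\ge0).
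\]
In particular, $x^*$ is the only zero of $A+B$, and $x_n\to x^*$ strongly at
an $R$-linear rate.
\end{theorem}

\begin{proof}
Put
\[
g_k=\langle x_k-x^*,Jx_k-Jx^*\rangle,\qquad
e_k=\lambda_{k-1}(Bx_k-Bx_{k-1}),
\]
and $w_k=Jx_k-e_k$. Then \eqref{frb} says that
$w_k-w_{k+1}\in\lambda_k(A+B)x_{k+1}$. Since $A+B$ is $\sigma$-monotone,
\[
\epsilon\sigma g_{k+1}\le\langle x_{k+1}-x^*,w_k-w_{k+1}\rangle\qquad(k\ge0).
\]
Fix $0\le n<N$. Let $y_k=x_k$ for $k\le N$, let $y_{N+1}=x^*$, and write
$d_k=\|y_k-y_{k-1}\|$. Summing over $n\le k<N$ by parts, we get
\begin{equation}\label{abel}
\epsilon\sigma\sum_{k=n+1}^Ng_k
\le\langle x_n-x^*,w_n\rangle+\sum_{k=n}^N\langle y_{k+1}-y_k,w_k\rangle.
\end{equation}
For $n\le k\le N$ we have $w_k=Jy_k-e_k$ and $\|e_k\|\le d_k/(2\mu)$. So
\eqref{phi} and \eqref{mu} give
\begin{equation}\label{edge}
\begin{aligned}
2\langle y_{k+1}-y_k,w_k\rangle
&\le\|y_{k+1}\|^2-\|y_k\|^2+\frac{d_kd_{k+1}-d_{k+1}^2}{\mu}\\
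&\le\|y_{k+1}\|^2-\|y_k\|^2+\frac{d_k^2-d_{k+1}^2}{2\mu}.
\end{aligned}
\end{equation}
These bounds telescope, and \eqref{abel} yields
\begin{equation}\label{tail}
\begin{aligned}
2\epsilon\sigma\sum_{k=n+1}^Ng_k
&\le\phi(x^*,x_n)+2\langle x^*-x_n,e_n\rangle+\frac{d_n^2}{2\mu}\\
&\le5(g_{n-1}+g_n).
\end{aligned}
\end{equation}
For the last step, let $G=g_{n-1}+g_n$. By \eqref{sym} we have
$\phi(x^*,x_n)\le2G$, $\|x^*-x_n\|^2\le\mu G$ and $d_n^2\le2\mu G$, so the
three terms are at most $2G$, $\sqrt2\,G$ and $G$.

Now let $N\to\infty$ in \eqref{tail}, and put $c=2\epsilon\sigma/5$. The tails
$T_n=\sum_{k\ge n}g_k$ are finite and satisfy $cT_{n+1}\le T_{n-1}-T_{n+1}$.
Thus $T_{n+1}\le T_{n-1}/(1+c)$ for all $n\ge0$. Since $T_0\le T_{-1}$,
\[
\|x_n-x^*\|^2\le\mu g_n\le\mu T_n\le\mu T_{-1}(1+c)^{-n/2}.\qedhere
\]
\end{proof}

\begin{remark}
(i) By \eqref{tail} with $n=0$, one may take $M=\mu(1+1/c)(g_{-1}+g_0)$.

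(ii) In a Hilbert space, the middle expression in \eqref{tail} is the energy
of \cite{MT}. Here it arises as a boundary term and needs only a crude upper
bound. We do not have to show that it is nonnegative, that it decreases, or
that it contracts.
\end{remark}

\begin{remark}
The statements in \cite{HPT} do not specify the rate, but the proof there ends
with the bound $\|x_n-x^*\|^2=O(\theta^{-n})$ for
$\theta=\min\{1+\sigma-\epsilon,1+\epsilon/2\}$. This value needs a
correction, because the factor $\lambda_n$ multiplying $\alpha$ and $\beta$ is
omitted in its derivation. For $X=\mathbb R$, $Ax=x/10$, $B=0$, $L=\mu=1$ and
$\lambda_n=\epsilon=1/20$, one has $x_n^2=1.005^{-2n}x_0^2$, whereas
$\theta=1.025>1.005^2$. The assertion of $R$-linear convergence is unaffected.
\end{remark}

For $\sigma=0$, Shehu \cite{Shehu} showed that the algorithm can fail to
converge in the Euclidean plane at the step size $1/(2L)$. For $\sigma>0$,
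Theorem \ref{main} includes this step size, and its proof reaches further.

\begin{proposition}\label{large}
In Theorem \ref{main}, replace the step size condition by
\[
0<\epsilon\le\lambda_n\le\bar\lambda,\qquad
4\mu L\bar\lambda<2+\epsilon\sigma.
\]
Then $x_n$ still converges to $x^*$ at some $R$-linear rate.
\end{proposition}

\begin{proof}
We may assume that $\kappa=2\mu L\bar\lambda>1$. Now
$\|e_k\|\le\kappa d_k/(2\mu)$, so the last fraction in \eqref{edge} is
replaced by
\[
\frac{\kappa(d_k^2-d_{k+1}^2)}{2\mu}+\frac{\kappa-1}{\mu}\,d_{k+1}^2.
\]
From $d_{k+1}^2\le2\|y_k-x^*\|^2+2\|y_{k+1}-x^*\|^2$ and \eqref{sym} we get
\[
\sum_{k=n}^Nd_{k+1}^2\le2\mu g_n+4\mu\sum_{k=n+1}^Ng_k.
\]
In place of \eqref{tail} we therefore obtain
\[
\bigl(2\epsilon\sigma-4(\kappa-1)\bigr)\sum_{k=n+1}^Ng_k
\le5\kappa G+2(\kappa-1)g_n\le7\kappa(g_{n-1}+g_n).
\]
The coefficient on the left is positive by assumption, and the proof ends as
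before.
\end{proof}

For a constant step $\lambda$ the condition reads $\lambda(4\mu L-\sigma)<2$.
Equality cannot be allowed.

\begin{example}\label{sharp}
Let $X=\mathbb R$, $Ax=\alpha x$ and $Bx=Lx$ with $0\le\alpha<3L$, so that
$\mu=1$ and $\sigma=\alpha+L$. With a constant step $\lambda$, the iteration is
\[
(1+\lambda\alpha)x_{n+1}=(1-2\lambda L)x_n+\lambda Lx_{n-1}.
\]
If $\lambda(4L-\sigma)=2$, it has the nonconvergent solution $x_n=(-1)^n$.
\end{example}

\section{Conclusions}

The convergence theorem of Huang, Peng and Tang follows from one summation by
parts and the inequality \eqref{mu}, and this proof also enlarges the range of
step sizes. Once the iterates exist, monotonicity enters only through the sum
$A+B$, and only between an iterate and the solution. It would be of interest
to know whether the argument also shortens the analysis of the three-operator
splittings proposed for further study in \cite{HPT}.

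\begin{thebibliography}{99}

\bibitem{MT}
Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone
inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020), 1451--1472.

\bibitem{BOIO}
A. U. Bello et al., Forward-reflected-backward splitting method without
cocoercivity for the sum of maximal monotone operators in Banach space,
\emph{Optimization} 72 (2023).

\bibitem{KLL}
G. Kotsalis, G. Lan and T. Li, Simple and optimal methods for stochastic
variational inequalities, I: operator extrapolation, arXiv:2011.02987.

\bibitem{JM}
R. Jiang and A. Mokhtari, Generalized optimistic methods for convex-concave
saddle point problems, arXiv:2202.09674.

\bibitem{HPT}
C. Huang, J. Peng and Y. Tang, On $\alpha$-monotone operators and their
resolvent in Banach spaces, arXiv:2510.12538.

\bibitem{MBG}
M. Morin, S. Banert and P. Giselsson, Nonlinear forward-backward splitting
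with momentum correction, arXiv:2112.00481.

\bibitem{Datko}
R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space,
\emph{J. Math. Anal. Appl.} 32 (1970), 610--616.

\bibitem{FHMP}
T. F\"uhrer, P. Hilbert, A. Mira\c{c}i and D. Praetorius, Adaptive finite
element methods with optimally preconditioned GMRES guarantee optimal
complexity, arXiv:2604.17947.

\bibitem{Xu}
H.-K. Xu, Inequalities in Banach spaces with applications,
\emph{Nonlinear Anal.} 16 (1991), 1127--1138.

\bibitem{Rock}
R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators,
\emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\bibitem{BL}
Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional
Analysis, Vol.~1}, Amer. Math. Soc., Providence, RI, 2000.

\bibitem{JvN}
P. Jordan and J. von Neumann, On inner products in linear, metric spaces,
\emph{Ann. of Math.} 36 (1935), 719--723.

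\bibitem{Shehu}
Y. Shehu, The sharp step-size constant for one-call reflection splittings on
monotone inclusions, arXiv:2609.18373.

\end{thebibliography}

\end{document}
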